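# Logical equivalence of quantum Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two states of a finite Markov chain satisfy the same PCTL formulas exactly when they satisfy the same PCTL\* formulas, and this can be checked in polynomial time. We ask what becomes of this fact for the quantum Markov chains and the logic QCTL of Feng, Yu and Ying. For finite chains with rational data, QCTL equivalence is coNP-complete, already on one qubit, whereas equivalence for the richer logic QCTL\* remains polynomial. We then determine, up to an additive constant, how deeply temporal operators must be nested in path formulas to reach the distinguishing power of QCTL\*. With the strict step-bounded until as the basic operator, the depth needed for all finite chains on a $d$-dimensional Hilbert space is $\log_{1+\sqrt2}d+O(1)$, however many classical states they have. The upper bound follows from a stronger fact: almost every path is determined by the formulas of that depth which it satisfies.

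## 1. Introduction

A standard way to simplify model checking is to merge states that no specification can tell apart. For finite Markov chains this works very well. The logics PCTL and PCTL\* induce the same equivalence, namely probabilistic bisimilarity, which is defined by a one-step condition and is computable in polynomial time [1, 2, 11]. In particular, nesting temporal operators inside a path formula never helps to distinguish two states.

Feng, Yu and Ying [10] introduced quantum Markov chains whose states are classical and whose transitions carry super-operators, together with a quantum version of PCTL called QCTL. Their design has an unusual feature. A path formula is evaluated while the quantum register evolves, but a state formula is a property of the classical state alone. The content of the register is therefore forgotten whenever one state formula is nested in another, and a property of many steps cannot be assembled from properties of single steps. This raises the following question.

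> When do two states of a quantum Markov chain satisfy the same QCTL formulas? If QCTL misses differences that longer observations reveal, how deeply must temporal operators be nested in a path formula to see them all?

We answer both parts for finite chains. Put $\lambda=1+\sqrt2$, and let $d$ be the dimension of the Hilbert space.

1. For every $d\ge2$, QCTL equivalence of chains with rational data is coNP-complete (Theorem 5.2). Unless NP = coNP, no efficiently checkable notion of bisimulation captures it. Equivalence for QCTL\*, where nesting is unrestricted, is decidable in polynomial time.

2. The least nesting depth $r(d)$ that achieves the distinguishing power of QCTL\* on all finite chains of dimension $d$ satisfies
$$\lfloor\log_\lambda d\rfloor\le r(d)\le\lceil\log_\lambda d\rceil+4$$
(Theorem 4.4). Each qubit thus costs about $0.786$ levels, and classical states cost nothing. Here depth counts strict until operators, which may carry step bounds. Counting the operators of [10] instead gives the same leading term (Corollary 4.5).

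3. Almost every path of such a chain is determined, among all infinite words, by the formulas of depth $\lceil\log_\lambda d\rceil+4$ that it satisfies (Theorems 2.5 and 3.3).

Familiarity with density operators and Kraus representations is assumed; the appendix of [10] contains all the quantum theory we need.

### 1.1. Related work

Li and Feng [12] showed that trace equivalence of quantum Markov chains is decidable in polynomial time, by a reduction to weighted automata [15]. Our algorithm for QCTL\* simply iterates their test. Their bound on the length of a distinguishing word gives a nesting depth polynomial in $d$ and in the number of states. Theorem 4.4 removes the second dependence and makes the first logarithmic, with the optimal constant.

Richer path properties have been studied from the viewpoint of model checking: $\omega$-regular properties in [9], and Boolean combinations of path formulas in [17]. Bisimulations for quantum processes, with characterising modal logics, appear in [4, 8]. Those logics have access to the quantum register. To our knowledge, the equivalence induced by QCTL has not been studied.

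The closest classical result is due to Chatterjee, de Alfaro, Faella and Legay [3]. They characterise a qualitative equivalence of Markov decision processes by a partition refinement that involves an until operator, and place it in coNP. Our membership proof follows the same plan. The until hierarchy of Etessami and Wilke [6] concerns the depth needed to *define* a language. We ask for the depth needed to *distinguish* two processes, and allow step bounds.

Three older ideas enter the proofs. We locate the first difference of two words by a factor ending there, as Robson does [14]. We use return words [5] and the factor-counting argument of Morse and Hedlund [13]. Finally, the lexicographic argument in Section 7.3 is a version of Ufnarovskii's independence theorem [16]. It lets us work in dimension $d$, rather than in the dimension $d^2$ that arises in linear-algebraic equivalence tests [7, 12].

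## 2. Path formulas and types of words

Let $\Sigma$ be a finite alphabet. For $x=x_0x_1\cdots\in\Sigma^\omega$ write $x^{(i)}=x_ix_{i+1}\cdots$. *Path formulas* over $\Sigma$ are given by
$$\phi::=A\mid\neg\phi\mid\phi\wedge\phi\mid\phi\,\mathbf U_+^{\le k}\phi\qquad(A\subseteq\Sigma,\ k\in\mathbb N\cup\{\infty\}).$$
Here $x\models A$ if $x_0\in A$. The *strict until* $\phi\,\mathbf U_+^{\le k}\psi$ holds at $x$ if there is an integer $1\le i\le k$ with $x^{(i)}\models\psi$ and $x^{(l)}\models\phi$ for all $1\le l<i$. We identify a formula with the set of words satisfying it, and put $\mathtt{tt}=\Sigma$.

The *depth* of a formula is the nesting depth of $\mathbf U_+$. The operators of [10] each cost one level:
$$\mathbf X\phi=\mathtt{tt}\,\mathbf U_+^{\le1}\phi,\qquad \phi\,\mathbf U^{\le k}\psi=\psi\vee(\phi\wedge\phi\,\mathbf U_+^{\le k}\psi),\qquad\Diamond^{\le k}\phi=\mathtt{tt}\,\mathbf U^{\le k}\phi .$$
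The bound $\infty$ is omitted. A formula is *bounded* if all its bounds are finite. It then depends on finitely many letters, so it is a clopen subset of the compact space $\Sigma^\omega$.

**Definition 2.1.** The *$j$-type* $\tau_j(x)$ is defined by $\tau_0(x)=x_0$ and $\tau_{j+1}(x)=(x_0,f)$, where $f$ is the partial function
$$f(t)=\min\{i\ge1:\tau_j(x^{(i)})=t\}.$$
We say that $\tau_j(x^{(i)})$ *occurs* in $x$ at position $i$.

**Lemma 2.2.** *The following are equivalent.*

1. *$\tau_j(x)=\tau_j(y)$.*
2. *$x$ and $y$ satisfy the same formulas of depth at most $j$.*
3. *$x$ and $y$ satisfy the same bounded formulas of depth at most $j$.*

*Proof.* The case $j=0$ and the implication (2)⇒(3) are clear. Assume the lemma for $j$.

For (1)⇒(2), let $\phi,\psi$ have depth at most $j$. Then $\phi\,\mathbf U_+^{\le k}\psi$ holds if and only if the first positive position satisfying $\psi\vee\neg\phi$ exists, is at most $k$, and satisfies $\psi$. This position and its $j$-type can be read off from $f$.

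For (3)⇒(1), suppose that $f(t)=k$ in $x$. Choose a bounded $\phi$ of depth at most $j$ that is true for $t$ and false for the finitely many other $j$-types at positions $1,\dots,k$ of $x$ and $y$. Then $x$ satisfies $(\mathtt{tt}\,\mathbf U_+^{\le k}\phi)\wedge\neg(\mathtt{tt}\,\mathbf U_+^{\le k-1}\phi)$. So does $y$, and hence $f(t)=k$ in $y$. The argument is symmetric in $x$ and $y$. ∎

In particular, $\tau_{j+1}(x)$ determines $\tau_j(x)$. We record two further properties.

**Lemma 2.3.** *Let $k\ge1$.*

1. *If $\tau_{j+1}(x)=\tau_{j+1}(y)$ and $\tau_j(x^{(k)})\ne\tau_j(y^{(k)})$, then $\tau_j(x^{(i)})=\tau_j(x^{(k)})$ for some $1\le i<k$.*
2. *If $\tau_{j+1}(x)=\tau_{j+1}(x^{(k)})$, then every $j$-type occurring in $x$ at a positive position occurs both in $[1,k]$ and in $[k+1,2k]$.*

*Proof.* (1) Otherwise $k$ is the first positive position of $\tau_j(x^{(k)})$ in $x$, and hence also in $y$.

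(2) Let the type first occur at $i\ge1$ in both $x$ and $x^{(k)}$. If $i>k$, it would occur in $x^{(k)}$ at $i-k<i$. So $i\le k$, and the type occurs in $x$ at $i$ and $k+i$. ∎

The next definition describes the constraint that a register of dimension $d$ will impose on a typical path.

**Definition 2.4.** A word $x$ is *$d$-repetitive* if, for every letter $a$ occurring infinitely often in $x$ and every $m\ge1$, it has a factor $w^m$ in which $w$ begins with $a$ and contains $a$ at most $d$ times.

Every suffix of a $d$-repetitive word is $d$-repetitive. Throughout the paper we put
$$r_d=\lceil\log_\lambda d\rceil+4 .$$
The following theorem is the main result of this section. Its proof is in Sections 7.1 and 7.2 of the Appendix.

**Theorem 2.5.** *If $x$ is $d$-repetitive and $y$ is any word with $\tau_{r_d}(y)=\tau_{r_d}(x)$, then $y=x$.*

The matching lower bound comes from the substitution $\sigma(a)=ab$, $\sigma(b)=aba$.

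**Lemma 2.6.** *For $m\ge1$, the type $\tau_m(\sigma^m(x))$ is the same for all $x\in\{a,b\}^\omega$.*

*Proof.* Define finer types $\hat\tau_j$ as in Definition 2.1, but record each first occurrence $i$ by the numbers of $a$'s and of $b$'s in $x_0\cdots x_{i-1}$. By induction, $\hat\tau_j$ determines $\tau_j$, and $\hat\tau_{j+1}$ determines $\hat\tau_j$.

We claim that, for $0\le o<|\sigma(x_0)|$, the type $\hat\tau_{j+1}(\sigma(x)^{(o)})$ is a function of $\hat\tau_j(x)$ and $o$. For $j=0$ this holds because $\sigma(x)$ begins with $\sigma(x_0)ab$, which contains both letters after position $o$.

Assume the claim for $j$. Then the $\hat\tau_{j+1}$-types inside the block $\sigma(x_i)$ of $\sigma(x)$ are determined by $\hat\tau_j(x^{(i)})$. So the first occurrence of such a type after position $o$ lies either in block $0$, or in a block $i$ for which $i$ is the first positive position of $\hat\tau_j(x^{(i)})$ in $x$. The type $\hat\tau_{j+1}(x)$ supplies $\hat\tau_j(x)$, all these types $\hat\tau_j(x^{(i)})$, and the letter counts of $x_0\cdots x_{i-1}$. The last determine the letter counts of $\sigma(x_0\cdots x_{i-1})$. Together with $o$, these data determine $\hat\tau_{j+2}(\sigma(x)^{(o)})$, which proves the claim.

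Every word $\sigma(x)$ begins with $aba$, so $\hat\tau_1(\sigma(x))$ does not depend on $x$. Now apply the claim $m-1$ times with $o=0$. ∎

## 3. Paths of super-operator weighted Markov chains

Let $\mathcal H$ be a Hilbert space of finite dimension $d$. Super-operators are completely positive. We write $\mathcal E=\{K_i\}$ for a Kraus representation, and $\mathcal E^\dagger(A)=\sum_iK_i^\dagger AK_i$. The trace-preserving super-operator that prepares the state $|\psi\rangle$ is $Set^{|\psi\rangle}$.

**Definition 3.1** ([10])**.** A *quantum Markov chain* (qMC) on $\mathcal H$ is a tuple $(S,\mathbf Q,AP,L)$. Here $S$ is a set of states, $AP$ is a finite set of atomic propositions, $L:S\to2^{AP}$ is a labelling, and the $\mathbf Q(s,t)$ are super-operators such that $\sum_t\mathbf Q(s,t)$ is trace-preserving for each $s$. In this paper $S$ is always finite.

For a finite path $\pi=s_0\cdots s_n$ let $\mathbf Q(\pi)=\mathbf Q(s_{n-1},s_n)\cdots\mathbf Q(s_0,s_1)$. A state $s$ and a density operator $\rho$ define a probability measure $\mu_{s,\rho}$ on $S^\omega$. It gives the cylinder $\pi S^\omega$ the value $\operatorname{tr}\mathbf Q(\pi)(\rho)$ if $s_0=s$, and $0$ otherwise.

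This measure is affine in $\rho$, so $\mu_{s,\rho}(B)=\operatorname{tr}(E_s(B)\rho)$ for operators $0\le E_s(B)\le I$. In terms of the super-operator valued measure $Q_s$ of [10], we have $E_s(B)=Q_s(B)^\dagger(I)$. Writing $s^{-1}B=\{x:sx\in B\}$, one checks on cylinders that
$$E_s(B)=\sum_t\mathbf Q(s,t)^\dagger\big(E_t(s^{-1}B)\big).\tag{1}$$

**Example 3.2.** Take one qubit and four states $s,t,a,b$. The states $s$ and $t$ share a label, and $a,b$ have labels of their own. The nonzero transitions are
$$\mathbf Q(s,b)=Set^{|0\rangle},\quad\mathbf Q(t,b)=Set^{|1\rangle},\quad\mathbf Q(b,a)=\{I\},$$
$$\mathbf Q(a,b)=\{|0\rangle\langle0|\},\quad\mathbf Q(a,a)=\{|0\rangle\langle1|\}.$$
For every $\rho$, the path from $s$ is almost surely $s\,b\,(ab)^\omega$, and the path from $t$ is almost surely $t\,ba\,(ab)^\omega$.

The next theorem connects the dimension with Section 2. It is proved in Section 7.3 of the Appendix.

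**Theorem 3.3.** *In a qMC of dimension $d$, for all $s$ and $\rho$, $\mu_{s,\rho}$-almost every path is $d$-repetitive.*

**Corollary 3.4.** *Let $\mu=\mu_{s,\rho}$ come from a qMC of dimension $d$, and let $\nu$ be any probability measure on $S^\omega$. If $\mu$ and $\nu$ agree on all bounded formulas of depth at most $r_d$, then $\mu=\nu$.*

*Proof.* Let $\mathcal A$ be the countable Boolean algebra of these formulas. Let $C$ be a cylinder, and let $x\in C$ be $d$-repetitive. By Lemma 2.2 and Theorem 2.5, the members of $\mathcal A$ containing $x$ have intersection $\{x\}$. By compactness, one of them is contained in $C$. Theorem 3.3 now gives
$$\mu(C)=\sup\{\mu(\phi):\phi\in\mathcal A,\ \phi\subseteq C\}\le\nu(C).$$
Summing over the cylinders of a given length forces equality. ∎

## 4. Equivalences induced by QCTL and its extensions

**Definition 4.1.** The state formulas of QCTL\* are
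$$\Phi::=\mathtt{tt}\mid p\mid\neg\Phi\mid\Phi\wedge\Phi\mid\mathbb Q_{\lesssim\mathcal E}[\phi]\mid\mathbb Q_{\gtrsim\mathcal E}[\phi],$$
where $p\in AP$, $\mathcal E$ is trace-nonincreasing, and $\phi$ is a path formula whose atoms are state formulas. An atom stands for the set of states satisfying it. We put $s\models p$ if $p\in L(s)$, and
$$s\models\mathbb Q_{\lesssim\mathcal E}[\phi]\iff E_s(\phi)\le\mathcal E^\dagger(I),\qquad s\models\mathbb Q_{\gtrsim\mathcal E}[\phi]\iff E_s(\phi)\ge\mathcal E^\dagger(I).$$
The logic QCTL$_r$, for $r\ge1$, allows path formulas of depth at most $r$. The logic QCTL of [10] allows only $\mathbf X\Phi$, $\Phi\,\mathbf U^{\le k}\Psi$ and $\Phi\,\mathbf U\,\Psi$. In all these logics the operator $\mathbb Q$ may be nested freely.

We write $\equiv$, $\equiv_r$ and $\equiv_*$ for the relations of satisfying the same formulas of QCTL, QCTL$_r$ and QCTL\*. Thus
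$${\equiv}\supseteq{\equiv_1}\supseteq{\equiv_2}\supseteq\cdots\supseteq{\equiv_*}.$$

Call a partition of $S$ *stable* for one of these logics if any two states $s,t$ in a block have the same label and satisfy $E_s(\phi)=E_t(\phi)$ for every path formula $\phi$ of the permitted shape whose atoms are unions of blocks.

**Lemma 4.2.** *For each logic, logical equivalence is the coarsest stable partition.*

*Proof.* For a stable partition, induction on formulas shows that every satisfaction set is a union of blocks. So the partition refines logical equivalence.

Conversely, since $S$ is finite, every union of equivalence classes is defined by a state formula. Given $s$ and a path formula $\phi$ over such unions, put $\mathcal E=\{E_s(\phi)^{1/2}\}$. Then $\mathbb Q_{\lesssim\mathcal E}[\phi]\wedge\mathbb Q_{\gtrsim\mathcal E}[\phi]$ holds at $t$ exactly when $E_t(\phi)=E_s(\phi)$. So logical equivalence is stable. ∎

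**Example 4.3.** In Example 3.2, both paths first reach $b$ at time $1$ and $a$ at time $2$. By Lemma 2.2, the partition $\{s,t\},\{a\},\{b\}$ is stable for QCTL$_1$. Hence $s\equiv_1t$ and $s\equiv t$. But $\mathbb Q_{\lesssim0}[\Diamond(a\wedge\mathbf Xa)]$ holds at $s$ and fails at $t$, so $s\not\equiv_2t$.

Let $r(d)$ be the least $r\ge1$ such that $\equiv_r$ and $\equiv_*$ coincide on every finite qMC of dimension $d$.

**Theorem 4.4.** *For every $d\ge1$,*
$$\lfloor\log_{1+\sqrt2}d\rfloor\le r(d)\le\lceil\log_{1+\sqrt2}d\rceil+4 .$$

*Proof.* *Upper bound.* Let $r=r_d$ and $\Sigma=S/{\equiv_r}$. Let $F_s$ be the image of $E_s$ under the projection $S^\omega\to\Sigma^\omega$. Choose a state $s_C$ in each class $C$, and define a qMC on $\Sigma$, again of dimension $d$, by
$$\mathbf Q'(C,D)=\sum_{t\in D}\mathbf Q(s_C,t).$$
Denote its operator-valued measures by $E'_C$.

We claim that $F_s(\phi)=E'_C(\phi)$ whenever $s\in C$ and $\phi$ is a bounded formula over $\Sigma$ of depth at most $r$. We use induction on the number $n$ of initial letters on which $\phi$ depends. The case $n=0$ is trivial.

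The operation $C^{-1}$ commutes with Boolean connectives. It turns atoms and formulas $\psi\,\mathbf U_+^{\le0}\chi$ into constants, and turns $\psi\,\mathbf U_+^{\le k}\chi$ into $\psi\,\mathbf U^{\le k-1}\chi$ for $k\ge1$. So $C^{-1}\phi$ is a bounded formula of depth at most $r$ depending on $n-1$ letters. Stability, Eq. (1) and the induction hypothesis give
$$\begin{aligned}F_s(\phi)=F_{s_C}(\phi)&=\sum_t\mathbf Q(s_C,t)^\dagger\big(F_t(C^{-1}\phi)\big)\\&=\sum_D\mathbf Q'(C,D)^\dagger\big(E'_D(C^{-1}\phi)\big)=E'_C(\phi).\end{aligned}$$

Apply Corollary 3.4 to the chain on $\Sigma$, for each $\rho$. It yields $F_s=E'_C$ on all Borel sets. Thus $F_s$ depends only on the class of $s$, and $\equiv_r$ is stable for QCTL\*.

*Lower bound.* We may assume that $m=\lfloor\log_\lambda d\rfloor-1\ge1$. Put
$$x=\sigma^m((ab)^\omega),\qquad y=\sigma^m((ba)^\omega).$$
The image under $\sigma$ of an infinite word begins with $abab$ or $abaa$, according as the word begins with $a$ or $b$. So $\sigma$ is injective on infinite words, and $x\ne y$. By Lemma 2.6, $\tau_m(x)=\tau_m(y)$. In particular $x_0=y_0$, so $x^{(1)}\ne y^{(1)}$.

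If a word has $\alpha$ letters $a$ and $\beta$ letters $b$, applying $\sigma$ multiplies $\alpha+\beta\sqrt2$ by $\lambda$. So each letter occurs at most $\lambda^{m+1}\le d$ times in the period $\sigma^m(ab)$ of $x$. We can therefore assign to each suffix $z$ of $x$ a vector $|z\rangle$ from a fixed orthonormal basis of $\mathcal H$, so that distinct suffixes with the same first letter get distinct vectors. Note that $y$ is a suffix of $x$.

Take states $s,t,a,b$, labelled as in Example 3.2. For $c,c'\in\{a,b\}$, let $\mathbf Q(c,c')$ have the Kraus operators $|z^{(1)}\rangle\langle z|$, where $z$ ranges over the suffixes beginning with $cc'$. Add to $\mathbf Q(c,c)$ one more Kraus operator, the projector onto the basis vectors not assigned to a suffix beginning with $c$. Finally, put
$$\mathbf Q(s,x_1)=Set^{|x^{(1)}\rangle},\qquad\mathbf Q(t,y_1)=Set^{|y^{(1)}\rangle}.$$

The paths from $s$ and $t$ are almost surely $s\,x^{(1)}$ and $t\,y^{(1)}$. After identifying $s$ with $t$, these words have the same $m$-type but remain different. Hence $s\equiv_mt$ and $s\not\equiv_*t$, which gives $r(d)\ge m+1$. ∎

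The choice of the strict until does not affect the leading term.

**Corollary 4.5.** *Suppose path formulas are instead built with $\mathbf X$, $\mathbf U^{\le k}$ and $\mathbf U$, each counting as one level. Then the least sufficient depth lies between $\lfloor\log_\lambda d\rfloor$ and $r_d+2\lceil\log_\lambda(r_d+1)\rceil$.*

*Proof.* The lower bound is inherited from Theorem 4.4. For the upper bound, the proof of Lemma 4.2 applies unchanged, and the proof of Theorem 4.4 used stability only for bounded formulas of depth at most $r_d$. So it suffices to express those formulas.

For $k\ge1$ we have $\phi\,\mathbf U_+^{\le k}\psi=\mathbf X(\phi\,\mathbf U^{\le k-1}\psi)$. Since $\mathbf X$ commutes with the other operators, each of our formulas can be built with $r_d$ levels of $\mathbf U^{\le k}$ from formulas $\mathbf X^iA$ with $i\le r_d$.

Put $j=\lceil\log_\lambda(r_d+1)\rceil$. By Lemma 7.3(1), the $j$-type determines the first $r_d+1$ letters. By Lemma 2.2 and compactness, each $\mathbf X^iA$ is then a bounded formula with $j$ levels of $\mathbf U_+$. The identity above rewrites it with $2j$ levels of $\mathbf X$ and $\mathbf U^{\le k}$. ∎

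The growth of $r(d)$ is caused by nonterminating behaviour. Call a state $e$ *absorbing* if $\mathbf Q(e,t)=0$ for all $t\ne e$. Call a qMC *terminating* if, for all $s$ and $\rho$, almost every path reaches an absorbing state.

**Theorem 4.6.** *On terminating qMCs of any dimension, $\equiv_2$ coincides with $\equiv_*$.*

*Proof.* Define $\Sigma$ and $F_s$ as above, for $\equiv_2$. Let $A$ be the set of classes containing an absorbing state. By stability for $\mathbf X$, no transition leaves a class in $A$. So every $F_s$ is concentrated on the countably many words $C_0\cdots C_{n-1}C_n^\omega$ with $C_n\in A$ and $C_i\notin A$ for $i<n$.

Let $\theta_k$ be a formula of depth at most one saying that the first position in $A$ is $k$. Among the words just described, $C_0\cdots C_{n-1}C_n^\omega$ is the only one satisfying
$$\theta_n\wedge\bigwedge_{i=0}^n\Diamond^{\le n}(C_i\wedge\theta_{n-i}).$$
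This formula has depth at most two. Hence $F_s$ depends only on the class of $s$. ∎

## 5. Deciding logical equivalence

In this section each super-operator is given by its $d^2\times d^2$ matrix, with entries in $\mathbb Q(i)$.

**Lemma 5.1.** *The relation $\equiv_*$ is computable in polynomial time, with $d$ part of the input.*

*Proof.* Start with the partition by labels. Separate two states of a block if the images of their measures $E_s$ on sequences of blocks differ, and repeat. Each comparison is an equivalence test for weighted automata of dimension $|S|d^2$, carried out for $d^2$ spanning initial operators. This takes polynomial time [12, 15].

By Lemma 4.2, equivalent states are never separated. After fewer than $|S|$ refinements the partition is stable. ∎

The same algorithm computes $\equiv_r$ when $r\ge r_d$, and when $r\ge2$ and the chain is terminating. The weakest logics behave differently.

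**Theorem 5.2.** *Deciding $s\equiv t$ and deciding $s\equiv_1t$ are in coNP, with $d$ part of the input. Both problems are coNP-hard for every fixed $d\ge2$, even on terminating qMCs.*

*Proof.* *Membership.* To a partition that refines the labels we attach sets of paths called *tests*.

* For QCTL, the tests are $SBS^\omega$ and $A^eBS^\omega$, where $A,B$ are disjoint unions of blocks and $e\ge0$.
* For QCTL$_1$, the tests are $S\,C_1A_1^{e_1}\cdots C_mA_m^{e_m}S^\omega$, where $C_1,\dots,C_m$ are distinct blocks, $A_i=C_1\cup\dots\cup C_i$ and $e_i\ge0$.

The partition is stable exactly when states in a common block agree on all tests. Indeed, every test is a permitted path formula, or the difference of two such formulas of which one contains the other. Conversely, every QCTL path formula is a countable disjoint union of tests. Once the initial block is fixed, a formula of depth one whose bounds are at most $k$, where $k\ge1$, is a disjoint union of tests with $m+\sum_ie_i=k$. Unbounded formulas of depth one are pointwise limits of bounded ones.

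For $B\subseteq S$, define a linear map on $S$-indexed families of operators by
$$(D_Bv)_s=\begin{cases}\sum_t\mathbf Q(s,t)^\dagger(v_t),&s\in B,\\0,&s\notin B.\end{cases}$$
By Eq. (1), the family $(E_s(B_1\cdots B_nS^\omega))_s$ is obtained by applying $D_{B_1}\cdots D_{B_n}$ to the constant family $I$. The Cayley–Hamilton theorem shows that two states which disagree on some test disagree on one with all exponents below $|S|d^2$. Such a test can be evaluated in polynomial time.

To certify inequivalence, start from the partition by labels and guess fewer than $|S|$ such tests in turn, refining the partition by the values of each. By Lemma 4.2, equivalent states are never separated, and some sequence of guesses reaches logical equivalence.

*Hardness.* Let $\Gamma$ be a 3-CNF formula with variables $v_1,\dots,v_n$ and $m$ clauses. By adding tautological clauses, we may assume that every literal occurs. We construct a one-qubit chain with states
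$$s_+,\ s_-,\quad u_0,\dots,u_n,\quad c_0,\dots,c_m,\quad z_1,\dots,z_m,\quad acc,\ rej,$$
and a state $o_{j,l}$ for the $l$-th literal occurrence of clause $j$. All labels are distinct, except that $s_+$ and $s_-$ share one.

For $P,P'\in\{\pm X,\pm Z\}$, where $X,Z$ are the Pauli matrices, put
$$\mathcal N_{P,P'}(\rho)=\tfrac12\big(\operatorname{tr}(\rho)I+\operatorname{tr}(P\rho)P'\big).$$
This channel measures $P$ and prepares the eigenstate of $P'$ with the observed eigenvalue. It maps $P$ to $P'$ and annihilates the Pauli matrices orthogonal to $P$.

The *first-pass edges* are those of the path $z_1\to\cdots\to z_m\to u_0$, together with those of two routes from $u_{i-1}$ to $u_i$ for each $i$. One route passes once through each occurrence of $v_i$, and the other once through each occurrence of $\neg v_i$. The transitions are as follows.

| Edge | Super-operator |
|---|---|
| $s_\pm\to z_1$ | prepare $(I\pm X)/2$ |
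| each first-pass edge | $\frac12\mathcal N_{X,X}$ |
| $u_n\to c_0$ | $\mathcal N_{X,Z}$ |
| $c_{j-1}\to o_{j,l}$ | $\frac16\mathcal N_{Z,-Z}$ |
| $c_{j-1}\to z_j$, $\ z_j\to c_j$, $\ o_{j,l}\to c_j$ | $\frac12\mathcal N_{Z,Z}$ |
| $c_m\to acc$ | $\{(I+Z)/2\}$ |
| $c_m\to rej$ | $\{(I-Z)/2\}$ |
| $acc\to acc$, $\ rej\to rej$ | $\{I\}$ |

At every state the outgoing super-operators sum to a trace-preserving one. Until it reaches $c_m$, the path follows an ordinary finite Markov chain in which $c_m$ is reachable from everywhere. So the qMC is terminating.

Let $\pi$ be a path from $z_1$ to its first visit to $acc$ or $rej$. For every initial $\rho$, the probabilities of $s_+\pi$ and $s_-\pi$ differ by
$$\Delta(\pi)=\operatorname{tr}\mathbf Q(\pi)(X).$$
This vanishes unless $\pi$ follows first-pass edges to $u_n$ and then continues as $c_0q_1c_1\cdots q_mc_m$, with $q_j\in\{z_j,o_{j,1},o_{j,2},o_{j,3}\}$.

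The first pass of such a path encodes an assignment $\theta$, namely the one that makes the visited literals false. Let $p_\theta>0$ be the product of the scalar coefficients along that pass. Then
$$\Delta(\pi)=\pm\,p_\theta\prod_{j=1}^m\gamma(q_j),\qquad\gamma(z_j)=\tfrac14,\quad\gamma(o_{j,l})=-\tfrac1{12},\tag{2}$$
with the sign $+$ for $acc$ and $-$ for $rej$.

Case 1: $\Gamma$ is unsatisfiable. For each $\theta$ fix a clause $j(\theta)$ that it falsifies. All four candidates for $q_{j(\theta)}$ have already been visited in the first pass. So changing $q_{j(\theta)}$ does not change the $1$-type of the path. Group the paths in (2) into fours that differ only in this choice. In each group the values of $\Delta$ sum to zero. Hence the partition whose only non-singleton block is $\{s_+,s_-\}$ is stable for QCTL$_1$. Thus $s_+\equiv_1s_-$, and also $s_+\equiv s_-$.

Case 2: some $\theta$ satisfies $\Gamma$. Let $A$ consist of all states except the occurrences of literals true under $\theta$. Let $f_j\le2$ be the number of false occurrences in clause $j$. A path in (2) that stays in $A$ must encode $\theta$. Therefore
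$$E_{s_+}(A\,\mathbf U\,acc)-E_{s_-}(A\,\mathbf U\,acc)=p_\theta\prod_{j=1}^m\frac{3-f_j}{12}\;I\ne0 .$$
The set $A$ is definable from the labels. Thus $s_+\not\equiv s_-$, and also $s_+\not\equiv_1s_-$.

For $d>2$, embed the qubit in $\mathcal H$. Precede every transition by a fixed rational channel that maps into the qubit subspace and is the identity on it. ∎

**Corollary 5.3.** *The following hold already for terminating one-qubit chains.*

1. *Unless NP = coNP, there is no polynomial-time checkable condition on a chain and a relation such that $\equiv$ is always the largest relation satisfying it.*
2. *Unless P = NP, for no $\varepsilon>0$ can the number of $\equiv$-classes be approximated within a factor $|S|^{1-\varepsilon}$ in polynomial time.*

*Proof.* (1) Guessing the relation would place $\equiv$ in NP.

(2) Let $N$ be the number of states other than $s_\pm$ in the reduction, and put $M=(N+1)^{\lceil1/\varepsilon\rceil}$. Replace $s_\pm$ by $M$ equally labelled states that prepare $(I+\frac iMX)/2$ for $i=1,\dots,M$. For any two of them, the differences of path probabilities are a fixed nonzero multiple of $\Delta$. So there are $N+1$ classes if $\Gamma$ is unsatisfiable, and $N+M=|S|$ classes otherwise. The ratio exceeds $|S|^{1-\varepsilon}$. ∎

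## 6. Conclusion and future work

For classical chains, all the logics considered here induce one equivalence. For quantum Markov chains they induce a hierarchy, which stabilises at depth $\log_{1+\sqrt2}d+O(1)$ in the worst case. Its bottom is coNP-complete as soon as $d\ge2$, and its top is polynomial. The chains that attain the lower bound use their register as a classical counter, so coherence adds at most a constant to the worst-case depth.

Several questions remain open. Our bounds on $r(d)$ differ by up to five. We have not determined the complexity of $\equiv_r$ for $2\le r<r(d)$ on nonterminating chains. Finally, the probability differences in Theorem 5.2 are exponentially small, so the theorem does not settle the complexity of equivalence up to a fixed error.

## 7. Appendix

### 7.1. Complete returns and the height of a word

In this subsection words are finite, and the alphabet may be infinite. A *border* of a word is a proper prefix that is also a suffix. A *complete return* to $v$ is a word with exactly two occurrences of $v$, one as a prefix and one as a suffix. The complete returns to the empty word are the letters.

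Write $v\prec u$ if $u$ contains two different complete returns to $v$. The *height* $h(u)$ is the largest $j$ for which there is a chain $v_0\prec v_1\prec\cdots\prec v_j=u$. A factor of $u$ has height at most $h(u)$.

**Lemma 7.1.** *If $v\prec u$ and $v'$ is a factor of $v$, then $v'\prec u$.*

*Proof.* By induction and left–right symmetry, we may assume that $v=cv'$ for a letter $c$. Suppose that all complete returns to $v'$ in $u$ equal one word $w$. Then all occurrences of $v'$ after the first are preceded by the same letter. Since $v$ occurs more than once, that letter is $c$. So every complete return to $v$ in $u$ equals $cw$, contradicting $v\prec u$. ∎

**Lemma 7.2.** *If $h(u)\ge j$, then $|u|+1\ge\lambda^j$.*

*Proof.* Call a word *$i$-minimal* if it has height at least $i$ and no proper factor does. Only the empty word is $0$-minimal. We may assume that $j\ge1$ and that $u$ is $j$-minimal.

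Let $w$ be $(i+1)$-minimal. By Lemma 7.1 there is an $i$-minimal $v\prec w$. Some two consecutive complete returns to $v$ in $w$ differ, and by minimality they cover $w$. So $v$ occurs exactly three times in $w$, including as a prefix and as a suffix. A border of $w$ longer than $v$ would begin and end with $v$. As a prefix it would be the first complete return, and as a suffix the second, which is impossible. Hence $v$ is the longest border of $w$.

We thus obtain words $v_0,\dots,v_j=u$ such that $v_i$ is $i$-minimal and its borders are exactly $v_0,\dots,v_{i-1}$. Put $n_i=|v_i|$, $n_{-1}=-1$ and $\delta_i=n_i-n_{i-1}$. Then $\delta_0=1$ and $\delta_1=2$.

Consider a complete return to $v_i$ of length $n_i+e$. If $e\le n_i$, it is determined by $e$, and $n_i-e$ is the length of a border of $v_i$. Otherwise $e\ge n_i-n_{-1}$. Now $\delta_{i+1}$ is the sum of the values of $e$ for two different complete returns. So, for $1\le i<j$,
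$$\delta_{i+1}\ge(n_i-n_{i-1})+(n_i-n_{i-2})=2\delta_i+\delta_{i-1}.$$

The $\delta_i$ therefore dominate the Pell numbers $1,2,5,12,\dots$, and the sums $\delta_i+\delta_{i-1}$ dominate $3,7,17,\dots$. This last sequence obeys the same recurrence as $\lambda,\lambda^2,\dots$ and has larger first two terms. Hence
$$|u|+1=\sum_{i=0}^j\delta_i\ge\delta_j+\delta_{j-1}\ge\lambda^j.\qquad∎$$

### 7.2. Proof of Theorem 2.5

If an infinite word begins with $a$ and contains $a$ infinitely often, its *gap sequence* lists the distances between consecutive occurrences of $a$.

**Lemma 7.3.**

1. *If $\tau_j(x)=\tau_j(y)$, then $x$ and $y$ have the same first $\lceil\lambda^j\rceil$ letters.*
2. *Let $x,y$ begin with $a$ and contain it infinitely often. If $\tau_{j+1}(x)=\tau_{j+1}(y)$, then their gap sequences have the same first $\lceil\lambda^j\rceil$ terms.*

*Proof.* We treat both parts together. In (1), let $g(x)=x$ and $Tx=x^{(1)}$, and let $\approx_j$ be equality of $j$-types. In (2), let $g(x)$ be the gap sequence and $Tx$ the suffix starting at the second $a$, and let $\approx_j$ be equality of $(j+1)$-types. In both cases $g(Tx)$ is $g(x)$ without its first term, and the following hold.

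(a) If $x\approx_jy$, then $g(x)$ and $g(y)$ have the same first term.

(b) Suppose that $x\approx_{j+1}y$, that $g(x)$ and $g(y)$ share their first $k\ge1$ terms, and that $T^kx\not\approx_jT^ky$. Then $T^ix\approx_jT^kx$ for some $1\le i<k$.

Property (b) is Lemma 2.3(1). For part (2), note that $T^kx$ and $T^ky$ start at the same position, and that any position with the type of $T^kx$ carries the letter $a$.

Call a finite word *$j$-short* if it has length at most one, or if deleting its first and last letters leaves a word of height less than $j$. Prefixes of $j$-short words are $j$-short. By Lemma 7.2, every word of length at most $\lceil\lambda^j\rceil$ is $j$-short. So it suffices to prove
$$x\approx_jy\ \Longrightarrow\ \text{every $j$-short prefix of $g(x)$ is a prefix of $g(y)$.}\tag{3}$$

For $j=0$ this is (a). Assume (3) for $j$, and let $x\approx_{j+1}y$. Suppose that $g=g(x)$ and $g'=g(y)$ first differ at index $p$. By (a), $p\ge1$. We must show that $u=g_1\cdots g_{p-1}$ has height at least $j+1$.

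Let $k\in[1,p]$ be least such that $g_k\cdots g_p$ is $j$-short, and put $v=g_k\cdots g_{p-1}$. Both $vg_p$ and $vg'_p$ are $j$-short, and (3) gives $T^kx\not\approx_jT^ky$. Applying (b) to $x$ and to $y$, we find $i,i'\in[1,k)$ with
$$T^ix\approx_jT^kx,\qquad T^{i'}y\approx_jT^ky .$$

By (3), $vg_p$ occurs in $g$ at $i$, and $vg'_p$ occurs in $g'$ at $i'$. Both occurrences end before index $p$, so they lie in $u$. Since $v$ is also a suffix of $u$, the complete returns to $v$ starting at $i$ and $i'$ lie in $u$. They begin with $vg_p$ and $vg'_p$, so they differ. Thus $v\prec u$.

Finally, $k\ge2$ because $i$ exists. By the minimality of $k$, the word $g_{k-1}vg_p$ is not $j$-short, that is, $h(v)\ge j$. Hence $h(u)\ge j+1$. ∎

We can now prove Theorem 2.5. Put $j=\lceil\log_\lambda d\rceil$. Suppose that $x$ is $d$-repetitive, that $\tau_{j+4}(x)=\tau_{j+4}(y)$, and that $x\ne y$.

*Step 1: a repeated type.* Let $p$ be the first position at which the $(j+3)$-types of $x$ and $y$ differ. Then $p\ge1$, and Lemma 2.3(1) gives $1\le i<p$ with $\tau_{j+3}(x^{(i)})=\tau_{j+3}(x^{(p)})$. Replace $x,y$ by $x^{(i)},y^{(i)}$, and put $k=p-i$. The words are still different, $x$ is still $d$-repetitive, and
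$$\tau_{j+3}(y)=\tau_{j+3}(x)=\tau_{j+3}(x^{(k)}).\tag{4}$$
Let $\mathcal T$ be the set of $(j+1)$-types occurring in $x$ at positive positions. By (4), the corresponding set for $y$ is also $\mathcal T$.

*Step 2: for every $n\ge0$, each type in $\mathcal T$ occurs in $x$ within $[n+1,n+2k]$.* By (4) and Lemma 2.3(2), each $t\in\mathcal T$ occurs in $[k+1,2k]$. By the same lemma one level higher, $\tau_{j+2}(x^{(n)})=\tau_{j+2}(x^{(n')})$ for some $0\le n'\le k$. The type $t$ occurs between $1$ and $2k$ steps after $n'$, and hence also between $1$ and $2k$ steps after $n$.

*Step 3: for $l\le j+1$, as $n$ varies, $\tau_l(x^{(n)})$ depends only on the factor $x_n\cdots x_{n+2kl}$.* This is clear for $l=0$. Let $l\le j$. By Step 2, every $l$-type that occurs after position $n$ occurs within $2k$ steps. So $\tau_{l+1}(x^{(n)})$ is determined by $x_n$ and the $l$-types at $n+1,\dots,n+2k$. The assertion follows by induction.

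*Step 4: for each letter $a$, at most $d$ types in $\mathcal T$ have first letter $a$.* If there is such a type, then $a$ occurs infinitely often by Step 2. Take a factor $w^m$ as in Definition 2.4 with $m>2k(j+2)$, and let it start at position $n$.

Every type in $\mathcal T$ occurs in $[n+1,n+2k]$. For each position in this range, the factor that determines its type in Step 3 lies inside $w^m$. So positions in this range that are congruent modulo $|w|$ have the same $(j+1)$-type. At most $d$ residues carry the letter $a$.

*Step 5: each letter occupies the same positions in $x$ and $y$.* By (4), $x_0=y_0$, and the same letters occur at positive positions. Let $a$ be one of them. By Step 2, every type in $\mathcal T$ records a later occurrence of $a$. So $a$ occurs infinitely often in both words. By (4), its first positive position is the same in $x$ and $y$, and carries the same $(j+1)$-type. Let $g$ and $g'$ be the gap sequences from that position.

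By Lemma 7.3(2), the $(j+1)$-type at an occurrence of $a$ determines the next $d$ gaps. Hence $g$ and $g'$ have the same prefix of length $d$ and the same factors of length $d$. By Step 4, there are at most $d$ such factors.

For $n\le d$, let $c(n)$ be the size of the common set of factors of length $n$. Then
$$1=c(0)\le c(1)\le\cdots\le c(d)\le d,$$
so $c(n)=c(n+1)$ for some $n<d$. Each factor of length $n$ then has exactly one extension to the right, which is the same in $g$ and $g'$. Since $g$ and $g'$ share their first $n$ terms, $g=g'$.

Step 5 shows that $x=y$, a contradiction. ∎

### 7.3. Proof of Theorem 3.3

Fix a state $a$ and an integer $m\ge1$. Let $B$ be the set of words that contain $a$ infinitely often but have no factor $w^m$ in which $w$ begins with $a$ and contains it at most $d$ times. This Borel set is closed under taking suffixes. There are countably many pairs $(a,m)$, so it suffices to show that $\mu_{s,\rho}(B)=0$. Suppose otherwise.

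By Lévy's zero–one law, there is a path $x\in B$, all of whose prefixes have positive probability, such that $\mu_{s,\rho}(B\mid x_0\cdots x_n)\to1$. When $x_n=a$, the conditional law of the suffix from position $n$ is $\mu_{a,\rho'}$ for some $\rho'$. Since $B$ is closed under suffixes, the conditional probability of $B$ is then at most $\|E_a(B)\|$. This happens for infinitely many $n$. Hence
$$V=\{v\in\mathcal H:E_a(B)v=v\}\ne\{0\}.$$

Call a finite path from $a$ to $a$ a *loop* if it has at least one transition and no inner occurrence of $a$. For each loop $\pi$ choose Kraus operators of $\mathbf Q(\pi)$. List them all as $K_1,K_2,\dots$, remembering which loop each belongs to. Decomposing paths at their first return to $a$ gives, for every unit vector $v\in V$,
$$1=\langle v,E_a(B)v\rangle\le\sum_i\langle K_iv,E_a(B)K_iv\rangle\le\sum_i\|K_iv\|^2\le1 .$$
So $K_iv\in V$ for all $i$, and $K_iv\ne0$ for some $i$.

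We now use the lexicographic argument of [16]. For nonzero $v\in V$, let $\kappa(v)$ be the least $i$ with $K_iv\ne0$, and put
$$Gv=K_{\kappa(v)}v,\qquad\zeta(v)=\big(\kappa(v),\kappa(Gv),\kappa(G^2v),\dots\big).$$

Vectors with pairwise different sequences $\zeta$ are linearly independent. Indeed, suppose a combination of finitely many of them, with nonzero coefficients, vanishes. Let $v$ be the one whose sequence $(i_1,i_2,\dots)$ is lexicographically least. For large $n$, the operator $K_{i_n}\cdots K_{i_1}$ annihilates each of the others, because at the first place where the sequences differ it uses a smaller index than the least one that gives a nonzero result. It does not annihilate $v$, a contradiction.

Consequently, two of the vectors $v,Gv,\dots,G^dv$ have the same sequence. Since $\zeta(Gv)$ is the shift of $\zeta(v)$, there is a unit vector $v'\in V$ for which $\zeta(v')$ is periodic, with some period $n\le d$.

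Concatenate the $n$ loops belonging to one period, each without its last letter. The resulting word $w$ begins with $a$ and contains it $n\le d$ times. The product of the $K_i$ along $m$ periods is a Kraus operator of $\mathbf Q(w^ma)$ that does not annihilate $v'$. So the cylinder $w^maS^\omega$ has positive probability under $\mu_{a,|v'\rangle\langle v'|}$. But this cylinder is disjoint from $B$, and $B$ has probability one because $v'\in V$. This contradiction proves the theorem. ∎
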